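# Deep Feedback Control with Ideal Feedback Can Converge to Strict Saddles of Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Feedback Control (DFC) trains a network by steering its output part of the way towards the label and applying a local plasticity rule. With ideal feedback weights and weak nudging, each layer's update is proportional to a minimum-norm correction for the current sample. Here, we show that this guarantee cannot be upgraded to convergence from almost every initialization, even for noiseless linear regression with linear networks wide enough to fit the data. We consider full-rank tasks whose modes align with the input covariance and have distinct powers. For every such task, every depth of at least three and every such width, weakly nudged DFC converges from an open set of initial weights to a map of rank one. For even widths, this map retains only the *weakest* mode of the task. The limits are strict saddles of the loss, which gradient flow avoids almost surely. For widths below twice the input dimension, attracting saddles exist at every nudging strength short of full clamping. Both thresholds are sharp: these attractors are absent under full clamping, and at depth two in the weak-nudging limit.

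## 1 Introduction

Biologically plausible alternatives to backpropagation (BP) are often justified by comparing one weight update with one step of a known optimizer. For DFC, Meulemans et al. [1] make this comparison precise. If the columns of the feedback matrix span the row space of the network Jacobian, then for vanishing nudging and controller leak the update is layerwise proportional to a weighted minimum-norm step. If the layers also have equal activity norms, it is a Gauss-Newton step for that sample. These results leave open what happens when the updates accumulate over a dataset.

Linear networks are the natural test. Their Jacobian does not depend on the input, so the feedback condition can hold exactly for all samples. Their loss has no suboptimal local minima [2, 3], and gradient flow avoids its strict saddles from almost every initialization [4]. The appendix of [1] mentions convergence in linear networks in passing, but states and proves no such result.

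Later work has clarified two nearby questions. When the output is clamped to the label, DFC with ideal feedback descends a control energy [5]. In linear networks this is the equilibrated energy of predictive coding, for which Innocenti et al. [6] show that the saddles of rank zero are strict. When the output is moved only part of the way, as in coupled learning [7], the update is known not to be a gradient in general [8, 9], and its local convergence has been studied in linear circuits [10]. A rule that is not a gradient may still solve the task, however. To our knowledge, no earlier result decides whether DFC with ideal feedback does.

Here, we show that it can fail. With three or more layers, the controller can turn strict saddles of the loss into attractors. Under weak nudging, this happens for every task with aligned modes of distinct powers, however wide the network is (Theorem 2). We extend the construction to finite nudging, with a restriction on either the width or the task (Theorems 3 and 4), and to single-sample updates (Proposition 5). Finally, we show that the conditions on depth and nudging cannot be dropped (Proposition 6).

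## 2 DFC in linear networks

### 2.1 Network and controller

We consider $L$ linear layers without biases, with input and output dimension $d\ge2$ and hidden width $n\ge d$. The weights $\theta=(W_1,\dots,W_L)$ compute $W=W_L\cdots W_1$. The labels are $y=W^*x$, the error is $e=y-Wx$, and the loss is $\mathcal L=\mathbb E\|e\|^2$. Zero loss is therefore attainable.

Let $J_i=W_L\cdots W_{i+1}$, with $J_L=I$, and $J=[J_1,\dots,J_L]$. DFC sets the output target to $Wx+2\lambda e$. At the steady state of its controller, the layers receive the feedback
$$\Delta v=2\lambda\,Q(JQ+\tilde\alpha I)^{-1}e,$$
where $Q$ is the feedback matrix and $\tilde\alpha$ is the effective leak. This is Lemma 1 of [1], which is exact for linear networks. We assume that the controller always settles and that the feedback is always ideal.

**Condition A (ideal feedback).** *For constants $\kappa$ and $\gamma\ge0$, every update uses*
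$$\Delta v_i=\kappa J_i^Tu,\qquad u=(JJ^T+\gamma I)^{-1}e .$$

We call $\kappa$ the *nudging strength*, and $\kappa=1$ *full clamping*. Substitution shows that Condition A covers the following cases.

| Feedback | $\kappa$ | $\gamma$ |
|---|---|---|
| $\mathrm{Col}(Q)=\mathrm{Row}(J)$ and no leak (Condition 2 of [1]) | $2\lambda$ | $0$ |
| $Q=J^T$ | $2\lambda$ | $\tilde\alpha$ |
| $Q=qJ^T(JJ^T+\gamma_0I)^{-1}$, the learned form in Theorem 6 of [1] | $2\lambda q/(q+\tilde\alpha)$ | $\tilde\alpha\gamma_0/(q+\tilde\alpha)$ |

### 2.2 Forward weight updates

The controlled activities are $r_0=x$ and $r_i=W_ir_{i-1}+\Delta v_i$. The steady-state plasticity rule is $\Delta W_i\propto\Delta v_i\,r_{i-1}^T$ [1, eq. (9)]. Absorbing $\kappa$ into the learning rate and averaging over the data gives
$$\dot W_i=\mathbb E\big[J_i^Tu\,r_{i-1}^T\big],\qquad 1\le i\le L. \tag{1}$$
This flow is also defined at $\kappa=0$, which is the limit $\lambda\to0$ analysed in [1].

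### 2.3 Tasks and traps

**Condition B (aligned modes).** *The matrices $\Sigma=\mathbb E[xx^T]=\mathrm{diag}(\rho_1,\dots,\rho_d)$ and $W^*=\mathrm{diag}(t_1,\dots,t_d)$ have positive diagonal entries.*

The flow (1) is equivariant under orthogonal changes of input and output coordinates. Condition B thus includes every invertible target with white inputs, and autoencoding with any nonsingular input covariance. The *power* of mode $l$ is $\pi_l=\rho_lt_l^2$, the loss incurred by ignoring that mode.

**Definition.** *A point $\theta^*$ with $\mathcal L(\theta^*)>0$ is a* trap *if it is a Lyapunov stable equilibrium of (1), and every solution starting close enough to it converges, with $W\to W(\theta^*)$ exponentially fast.*

If a trap exists, any initialization with an everywhere positive density, such as a Gaussian one, fails with positive probability. We assume Conditions A and B throughout.

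## 3 Learning theory

We first reduce the stability of a saddle to the roots of a polynomial (Section 3.1). We then construct traps for weak nudging (Section 3.2) and for finite nudging (Section 3.3). Full proofs are in App. A.

### 3.1 DFC preconditions saddles asymmetrically

Let $K$ be a nonempty proper subset of the modes. Write $U=W_L$, $V=W_{L-1}\cdots W_1$, and $N_i=W_{L-1}\cdots W_{i+1}$, with $N_{L-1}=I$. We say that $\theta$ *keeps the modes $K$* if:

- $N_1$ is invertible;
- the rows of $U$ and the columns of $V$ with index outside $K$ vanish;
- $UV$ agrees with $W^*$ on $K\times K$.

Such a point is a critical point of $\mathcal L$, with loss $\sum_{l\notin K}\pi_l$. It is a strict saddle, meaning that the Hessian has a negative eigenvalue. Indeed, $\mathbb R^n=\ker U\oplus\mathrm{Col}(V)$, so there are $v\in\ker U$ and $a\perp\mathrm{Col}(V)$ with $a^Tv=1$. For $l\notin K$, put $\tau a^T$ in row $l$ of $U$ and $\tau v$ in column $l$ of $V$. The only change in $W$ is that $W_{ll}$ becomes $\tau^2$, which lowers the loss at second order.

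Define
$$b=\frac1{1+\gamma},\qquad B=b\sum_{i<L}N_iN_i^T,\qquad H=(N_1N_1^T)^{-1},\qquad C=U^TU,\qquad S=V\Sigma V^T .$$
A polynomial is *Hurwitz* if all its roots have negative real part.

**Lemma 1.** *Suppose that $\theta^*$ keeps the modes $K$, and that for each $l\notin K$ the polynomial*
$$\chi_l(\zeta)=\det\begin{bmatrix}\zeta I+S&-t_l(\rho_lI+\kappa\zeta BH)\\-\rho_lt_lI&\zeta H+C(\rho_lI+\zeta BH)\end{bmatrix} \tag{2}$$
*is Hurwitz. Then $\theta^*$ is a trap.*

To see where stability can come from, take $\kappa=0$. Near the saddle, gradient flow moves column $l$ of $V$ with the symmetric preconditioner $H^{-1}$. DFC uses $H^{-1}(I+CB)^{-1}$ instead. For $L=2$ this matrix is still symmetric and positive definite, so the saddle remains unstable. For $L\ge3$ its factors need not commute, and its symmetric part can be indefinite.

### 3.2 DFC can keep only the weakest mode

**Theorem 2.** *Let $L\ge3$, $n\ge d\ge2$ and $\gamma\ge0$. Suppose that mode 1 has strictly the smallest power if $n$ is even, and strictly the largest power if $n$ is odd. Then there are weights $\theta^*$ that keep only mode 1, and a number $\kappa_0>0$, such that $\theta^*$ is a trap for every $\kappa\in[0,\kappa_0)$.*

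For example, an autoencoder of even width can converge to the projection onto the direction of *least* variance, although it has the capacity to represent the identity.

For even $n$, no critical point with $W\ne0$ is worse. At any critical point, $\hat W=W\Sigma^{1/2}$ and $\hat E=(W^*-W)\Sigma^{1/2}$ satisfy $\hat E\hat W^T=0$ and $\hat W^T\hat E=0$. The nonzero singular values of $\hat W$ are therefore among the $\sqrt{\pi_l}$, and the loss is at most $\sum_l\pi_l-\min_l\pi_l$.

The difficulty is that the number of descent directions grows with the width, while $C$ and $S$ have rank one. The proof gives each hidden neuron its own timescale. Stability then reduces to inequalities on partial sums of the weights, which can be met one neuron at a time.

### 3.3 Traps survive finite nudging and sampling noise

The number $\kappa_0$ in Theorem 2 may be small. The next two results instead fix $\kappa$ in advance.

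**Theorem 3.** *Let $L\ge3$, $d\le n\le2d-2$, $\gamma\ge0$ and $0\le\kappa<1$. If the powers are distinct, there is a trap that keeps exactly the $\lfloor n/2\rfloor$ weakest modes, together with the strongest mode when $n$ is odd.*

**Theorem 4.** *Let $L\ge3$, $n\ge d\ge2$, $\gamma\ge0$ and $0\le\kappa<1/2$. For all small enough $t>0$, there is a task with $\Sigma=I$ and $W^*=\mathrm{diag}(t+O(t^2),t,\dots,t)$ that has a trap keeping only mode 1. Every weight matrix at this trap has operator norm at most 1.*

Theorem 4 covers all widths $n\geq d$ and the whole range $\lambda\le0.1$ of the hyperparameter searches in [1]. It also shows that traps need neither large weights nor an ill-conditioned task.

The noise of single-sample updates does not guarantee escape either.

**Proposition 5.** *Let $\theta^*$ satisfy the hypotheses of Lemma 1, as all the traps above do. Run the updates $W_i\leftarrow W_i+\eta_kJ_i^Tu\,r_{i-1}^T$ on independent samples from a bounded input distribution, with deterministic steps $\eta_k>0$ and $\sum_k\eta_k=\infty$. For every $\varepsilon>0$, if $\|\theta_0-\theta^*\|$ and $\sum_k\eta_k^2$ are small enough, then $W\to W(\theta^*)$ with probability at least $1-\varepsilon$.*

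## 4 When DFC has no traps

The conditions $L\ge3$ and $\kappa<1$ cannot be removed from the results above (proof in App. B).

**Proposition 6.** *Let $n\ge d$ and $\gamma\ge0$.*

*(a) If $L=2$ and $\kappa=0$, the flow (1) converges to zero loss from almost every initialization.*

*(b) If $L\ge2$ and $\kappa=1$, the initializations from which (1) converges to a point of positive loss have measure zero.*

In both cases (1) is a gradient flow for a suitable objective and metric. For (b), the gradient structure comes from [5] and the closed form of the objective from [6]. We include the short argument to establish sharpness.

The third row of the table in Section 2.1 deserves attention. With feedback of the learned form and any positive leak, $\kappa<1$ even when the target equals the label, so Theorem 3 still applies.

## 5 A worked example

Take $d=n=2$, $L=3$, $\kappa=\gamma=0$, white inputs and $W^*=\mathrm{diag}(1,2)$. Let
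$$W_1=\begin{bmatrix}13&0\\-30&0\end{bmatrix},\qquad W_2=\begin{bmatrix}1&0\\0&0.1\end{bmatrix},\qquad W_3=\begin{bmatrix}1&4\\0&0\end{bmatrix}.$$
This network computes $\mathrm{diag}(1,0)$ and misses 80% of the label power. Eliminating the lower left block of (2) gives
$$\begin{aligned}\chi_2(\zeta)&=\det\begin{bmatrix}3\zeta^2+196\zeta+9&404\zeta^2+1356\zeta+52\\8\zeta^2-41\zeta-3&1716\zeta^2-296\zeta-16\end{bmatrix}\\&=4\,(479\zeta^4+85291\zeta^3+3443\zeta^2+100\zeta+3).\end{aligned}$$
All coefficients are positive, and
$$85291\cdot3443\cdot100>3\cdot85291^2+479\cdot100^2 .$$
By the Routh-Hurwitz criterion and Lemma 1, DFC returns to the map $\mathrm{diag}(1,0)$ after any small enough perturbation of the twelve weights.

## 6 Discussion

The minimum-norm property of individual DFC updates does not imply that DFC learns. The failure occurs with exact feedback, a settled controller, noiseless labels and enough capacity. It is also invisible to alignment measures: at our traps $U^Te=0$, so the DFC update for each sample is a positive multiple of its BP update.

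The results apply to nudged predictive coding as well. Minimizing $\sum_i\|r_i-W_ir_{i-1}\|^2$ with the output clamped to $Wx+\kappa e$ gives exactly Condition A with $\gamma=0$. The relation between these two frameworks is studied in [11].

**Limitations and future work.** We prove that the basins are open, but give no lower bound on their probability under standard initializations, and it may be very small. For $n>2d-2$, we cover general tasks satisfying Condition B only for small $\kappa$, and the range $1/2\le\kappa<1$ remains open. We analyse the DFC rule with a common learning rate. We do not treat the sample-dependent rates $\eta/\|r_{i-1}\|^2$ of Proposition 4 in [1], and we do not impose equal activity norms, so our theorems are not statements about exact Gauss-Newton steps. Nonlinear networks, adaptive optimizers and feedback weights that lag behind the forward weights are also outside our results.

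# Supplementary Material

## A Proofs for Section 3: Learning theory

### A.1 Linearized dynamics near a saddle

We begin with a standard fact about manifolds of equilibria.

**Lemma S1.** *Let $F$ be a smooth vector field and $\xi$ a smooth submersion near $\theta^*$, with $\xi(\theta^*)=0$ and $F=0$ on $\{\xi=0\}$. Suppose that along the flow, $\dot\xi=\Lambda_0\xi+O(\|\theta-\theta^*\|\,\|\xi\|)$, where all eigenvalues of $\Lambda_0$ have negative real part. Then $\theta^*$ is Lyapunov stable, and nearby solutions converge, with $\xi\to0$ exponentially fast.*

*Proof.* By Hadamard's lemma, $F=\Gamma(\theta)\xi$ with $\Gamma$ smooth. Hence $\dot\xi=\Lambda(\theta)\xi$, where $\Lambda=D\xi\,\Gamma$ and $\Lambda(\theta^*)=\Lambda_0$. Choose $P\succ0$ with $\Lambda_0^TP+P\Lambda_0=-2I$. On a small ball around $\theta^*$, the function $\mathcal V=\xi^TP\xi$ satisfies $\dot{\mathcal V}\le-\|\xi\|^2$. While the solution stays in this ball, $\xi$ decays exponentially, so the path has length $O(\|\xi(\theta_0)\|)$. A solution starting close enough to $\theta^*$ therefore remains in the ball and converges. ∎

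*Proof of Lemma 1.* We have $JJ^T+\gamma I=b^{-1}(I+UBU^T)$. Put
$$\bar u=(I+UBU^T)^{-1}e,\qquad z=U^T\bar u=(I+CB)^{-1}U^Te .$$
Then $u=b\bar u$, $\bar u=e-UBz$ and $r_{L-1}=Vx+\kappa Bz$. After rescaling time by $b$, the flow is
$$\dot U=\mathbb E[\bar u\,(Vx+\kappa Bz)^T],\qquad \dot W_i=\mathbb E[N_i^Tz\,r_{i-1}^T]\quad(i<L). \tag{3}$$

Let $U_K$ be the rows of $U$ in $K$, and $V_K$ the columns of $V$ in $K$. For $l\notin K$, let $a_l^T$ be row $l$ of $U$ and $v_l$ column $l$ of $V$. Set
$$Z=U_KV_K-W^*_{KK},\qquad \xi=\big(Z,(a_l,v_l)_{l\notin K}\big).$$
Near $\theta^*$ this is a submersion, because $N_1$ is invertible and $U_K$ has full row rank. If $\xi=0$, then $z=0$, $\bar u=e$ and $\mathbb E[e(Vx)^T]=0$, so (3) vanishes.

Up to terms of order $\|\xi\|^2$,
$$z=(I+CB)^{-1}\Big(-U_K^TZx_K+\sum_{l\notin K}(t_la_l-Cv_l)x_l\Big),\qquad \bar u_l=t_lx_l-a_l^TV_Kx_K\quad(l\notin K).$$
Let $R_i=W_{i-1}\cdots W_1$, with $R_1=I$, so that $\dot V=\sum_{i<L}N_i\dot W_iR_i$. For $i\ge2$ and $l\notin K$, column $l$ of $R_i$ is $O(\|\xi\|)$. Only the first layer therefore contributes to $\dot v_l$ at first order, and (3) gives
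$$(I+CB)H\dot v_l=\rho_l(t_la_l-Cv_l),\qquad \dot a_l=-Sa_l+\rho_lt_lv_l+\kappa t_lBH\dot v_l .$$
The eigenvalues of this system are the roots of (2). Note that $\chi_l$ has degree $2n$ and leading coefficient $\det((I+CB)H)>0$.

It remains to treat $Z$. At first order, the part of $\bar u_K$ that depends on $x_K$ is $-MZx_K$, where $M=(I+U_KBU_K^T)^{-1}$. At order zero, the hidden activities depend only on $x_K$. Let $J_{i,K}$ be the rows of $J_i$ in $K$, and $R_{i,K}$ the columns of $R_i$ in $K$. Then, at first order,
$$\dot Z=-\sum_{i=1}^LJ_{i,K}J_{i,K}^T\,(MZ\Sigma_{KK})\,R_{i,K}^TR_{i,K}.$$
The operator $Z\mapsto MZ\Sigma_{KK}$ is symmetric and positive definite. So is $X\mapsto\sum_iJ_{i,K}J_{i,K}^TXR_{i,K}^TR_{i,K}$, since every term is positive semidefinite and the term $i=L$ is $X\mapsto XV_K^TV_K$. A product of two such operators has positive eigenvalues, so this block is stable.

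Lemma S1 now applies. Since $W-W(\theta^*)=O(\|\xi\|)$, the point $\theta^*$ is a trap. ∎

### A.2 A scalar formula for the characteristic polynomial

All three theorems use the same family of weights. Choose $H=\mathrm{diag}(h_j)\succ0$ and set $W_{L-1}=H^{-1/2}$. Set $W_i=I$ for $2\le i\le L-2$. Then
$$BH=b\,(H+(L-2)I).$$

Partition the $n$ hidden coordinates into groups, one for each $k\in K$. On the group of mode $k$, choose vectors $c$ and $s$ with
$$c^Ts=m:=\sqrt{\pi_k}.$$
Let row $k$ of $U$ be $c^T$ and column $k$ of $V$ be $s/\sqrt{\rho_k}$, both extended by zeros. Let the other rows and columns vanish, and put $W_1=H^{1/2}V$. These weights keep the modes $K$.

The determinant (2) factors over the groups. Fix one group, of size $\nu$, and one missing mode, with parameters $\rho,t,\pi$. Call the corresponding factor $\chi$. It has degree $2\nu$ and a positive leading coefficient. For $j$ in the group, define
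$$m_j=c_js_j,\qquad p_j=b\zeta(h_j+L-2),\qquad q_j=\zeta^2h_j-\pi(\rho+\kappa p_j).$$

**Lemma S2.** *We have*
$$\chi=(F_1F_2-\pi G_1G_2)\prod_jq_j, \tag{4}$$
*where*
$$F_1=1+\sum_j\frac{\zeta h_js_j^2}{q_j},\qquad F_2=1+\sum_j\frac{\zeta c_j^2(\rho+p_j)}{q_j},$$
$$G_1=\sum_j\frac{m_j(\rho+\kappa p_j)}{q_j},\qquad G_2=\sum_j\frac{m_j(\rho+p_j)}{q_j}.$$
*Moreover, $\chi$ is affine in each $h_j$, and*
$$\chi(0)=(-\pi\rho)^\nu(1-m^2/\pi). \tag{5}$$

*Proof.* On the group, $S=ss^T$ and $C=cc^T$. Without these two terms, the matrix in (2) splits into $2\times2$ blocks. Block $j$ has determinant $q_j$ and inverse
$$\frac1{q_j}\begin{bmatrix}\zeta h_j&t(\rho+\kappa p_j)\\\rho t&\zeta\end{bmatrix}.$$
The two terms form an update of rank at most two, and the matrix determinant lemma gives (4). Each $h_j$ enters only one column of (2), and does so affinely. Setting $\zeta=0$ in (4) gives (5). ∎

We will also use two elementary facts.

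- **(F1)** Polynomials of bounded degree that converge at infinitely many points converge coefficientwise. If the limit is nonzero, each of its roots is a limit of roots, counted with multiplicity.
- **(F2)** Suppose that a real polynomial has positive leading and constant coefficients, and that all its roots except possibly one have negative real part. Then it is Hurwitz. Indeed, an exceptional root would be real and nonnegative, making the constant coefficient nonpositive.

### A.3 Proof of Theorem 2

Stabilization by widely separated scales goes back to Fisher and Fuller [12]. We need a version in which each scale carries two coefficients.

**Lemma S3.** *Let $h_j=R^{n-j}$ and $h^{(k)}=h_1\cdots h_k$. Suppose that, as $R\to\infty$, a real polynomial satisfies*
$$\chi(\zeta)=\alpha_0+\sum_{k=1}^nh^{(k)}\Big[(\alpha_{2k-1}+o(1))\zeta^{2k-1}+(\alpha_{2k}+o(1))\zeta^{2k}\Big].$$
*If all $\alpha_i>0$ and the ratios $\alpha_{2k}/\alpha_{2k-1}$ strictly decrease in $k$, then $\chi$ is Hurwitz for large $R$.*

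*Proof.* Write $\chi(\zeta)=g(\zeta^2)+\zeta\tilde g(\zeta^2)$. By the Hermite-Biehler theorem [13], a polynomial of degree $2n$ with positive coefficients is Hurwitz if the roots of $g$ and $\tilde g$ are real and satisfy
$$0>y_1>\tilde y_2>y_2>\dots>\tilde y_n>y_n .$$
Substitute $y=-x/h_k$ in $g(y)$. The terms of degrees $k-1$ and $k$ dominate, and after normalization the limit is $(-x)^{k-1}(\alpha_{2k-2}-\alpha_{2k}x)$. Its sign change gives a real root
$$y_k=-h_k^{-1}\big(\alpha_{2k-2}/\alpha_{2k}+o(1)\big),\qquad1\le k\le n.$$
The same argument for $y\tilde g(y)$ gives
$$\tilde y_k=-h_k^{-1}\big(\alpha_{2k-3}/\alpha_{2k-1}+o(1)\big),\qquad2\le k\le n.$$
Roots with different $k$ are ordered by their scales. For equal $k$, the assumption on the ratios gives $\tilde y_k>y_k$. ∎

Take $\kappa=0$, $K=\{1\}$, a single group of size $n$, and $h_j=R^{n-j}$. In particular, $h_n=1$.

**Step 1: the limiting coefficients.** By Lemma S2,
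$$\chi=\sum_{A\subseteq\{1,\dots,n-1\}}\chi_A(\zeta)\prod_{j\in A}h_j$$
for polynomials $\chi_A$ that do not depend on $R$. To extract $\chi_A$ from (4), formally set $h_j=0$ for the indices $j<n$ outside $A$. Then divide by $\prod_{j\in A}h_j$ and send those $h_j$ to infinity.

Let $\bar A$ be the complement of $A$ in $\{1,\dots,n\}$, and let subscripts on $c$ and $s$ denote restriction. The resulting limits have the following expansions at $\zeta=0$:
$$F_1=\frac{\|s_A\|^2}{\zeta}+1+O(\zeta),\qquad F_2=1+b\|c_A\|^2-\frac{\zeta\|c_{\bar A}\|^2}{\pi}+O(\zeta^2),$$
$$G_1=-\frac{c_{\bar A}^Ts_{\bar A}}{\pi}+O(\zeta^2),\qquad G_2=\frac{b\,c_A^Ts_A}{\zeta}-\frac{c_{\bar A}^Ts_{\bar A}}{\pi}+O(\zeta).$$
For $|A|=k$, the product of the $q_j$ becomes $\zeta^{2k}(-\pi\rho)^{n-k}(1+O(\zeta^2))$. Hence
$$\chi_A=(-\pi\rho)^{n-k}\big(X_A\zeta^{2k-1}+Y_A\zeta^{2k}+O(\zeta^{2k+1})\big),$$
where
$$X_A=\|s_A\|^2(1+b\|c_A\|^2)+b\,(c_A^Ts_A)(c_{\bar A}^Ts_{\bar A}),$$
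$$Y_A=1+b\|c_A\|^2-\frac{\|s_A\|^2\|c_{\bar A}\|^2+(c_{\bar A}^Ts_{\bar A})^2}{\pi}.$$

Thus only sets with $|A|\le k$ contribute to the coefficients of $\zeta^{2k-1}$ and $\zeta^{2k}$. For $k<n$, the unique such set with the largest power of $R$ is $[k]=\{1,\dots,k\}$. In the notation of Lemma S3,
$$\alpha_{2k-1}=(-\pi\rho)^{n-k}X_{[k]},\qquad\alpha_{2k}=(-\pi\rho)^{n-k}Y_{[k]}\qquad(1\le k<n). \tag{6}$$

The top two coefficients are dominated by $A=[n-1]$. For this set, expansion at $\zeta=\infty$ gives
$$F_1=1+\frac{\|s\|^2}{\zeta}+O(\zeta^{-2}),\qquad F_2=\beta+\frac{\rho c_n^2}{\zeta}+O(\zeta^{-2}),\qquad G_1G_2=O(\zeta^{-3}),$$
where $\beta=1+b\|c_{[n-1]}\|^2+b(L-1)c_n^2$. Therefore
$$\alpha_{2n}=\beta>0,\qquad\alpha_{2n-1}=\beta\|s\|^2+\rho c_n^2>0. \tag{7}$$
Finally, $\alpha_0>0$ by (5) and the assumption on mode 1.

**Step 2: alternating partial sums.** Put $\epsilon_k=(-1)^{n-k}$. We choose real numbers $x_k,y_k$ for $k<n$ such that, for every missing mode,
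$$\hat Y_k=\sum_{j\le k}\big(bx_j^2-y_j^2/\pi\big)\qquad\text{and}\qquad\hat X_k=\sum_{j\le k}x_jy_j$$
both have sign $\epsilon_k$, and $\hat Y_k/\hat X_k$ strictly decreases in $k$.

Proceed in the order $k=1,\dots,n-1$. If $\epsilon_k=1$, take $y_k=0$ and $x_k$ large. Otherwise take $x_k=0$ and $y_k$ large. As there are finitely many missing modes, this gives $\epsilon_k\hat Y_k>0$ for all of them.

Now change the zero entry of each pair so that $\hat X_k=\epsilon_k\tau^{n-k}$, with $\tau>0$. These changes tend to zero with $\tau$, so the signs of the $\hat Y_k$ persist. The ratio $\hat Y_k/\hat X_k$ is asymptotic to a positive multiple of $\tau^{-(n-k)}$. It therefore decreases in $k$ for small $\tau$. Fix such a $\tau$.

**Step 3: the weights.** For $\delta>0$, set
$$c_j=x_j/\delta,\quad s_j=\delta^2y_j\quad(j<n),\qquad c_n=\delta^{-3},\quad s_n=\delta^3(m-\delta\hat X_{n-1}).$$
Then $c^Ts=m$. For $k<n$, as $\delta\to0$,
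$$X_{[k]}=\delta\,bm\hat X_k+O(\delta^2),\qquad Y_{[k]}=\delta^{-2}\hat Y_k+O(1).$$
For small $\delta$, all the coefficients (6) are thus positive. The ratios $\alpha_{2k}/\alpha_{2k-1}$ with $k<n$ strictly decrease in $k$ and grow like $\delta^{-3}$. By (7), the last ratio is at most $\beta/(\rho c_n^2)$, which stays bounded.

Fix a small $\delta$, and then a large $R$. By Lemma S3, every $\chi_l$ is Hurwitz at $\kappa=0$. Its coefficients are continuous in $\kappa$, and its leading coefficient does not depend on $\kappa$. It therefore remains Hurwitz for small $\kappa$, and Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Give two hidden coordinates to each of the $\lfloor n/2\rfloor$ weakest modes. If $n$ is odd, give the last coordinate to the strongest mode. This keeps $\lceil n/2\rceil\le d-1$ modes. It suffices to make each group's factor Hurwitz for all missing modes.

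**A group of size one.** Here $m^2>\pi$ for every missing mode. Take $h=1$ and $c=s=\sqrt m$, and put $b'=b(L-1)$. Expanding (2) gives
$$\chi=(1+b'm)\zeta^2+\big(m+\rho m+b'(m^2-\kappa\pi)\big)\zeta+\rho(m^2-\pi).$$
All three coefficients are positive, so $\chi$ is Hurwitz.

**A group of size two.** Here $m^2<\pi$ for every missing mode, so $\chi(0)>0$ by (5). Take $h_2=1$. Since $\chi$ is affine in $h_1$ and $\chi(0)$ does not depend on $h_1$, we have $\chi/h_1\to\zeta\psi(\zeta)$ as $h_1\to\infty$, where $\deg\psi\le3$. By (F1) and (F2), it suffices to make $\psi$ a Hurwitz cubic.

Put $\zeta_0=\kappa b\pi$, so that $q_1/h_1\to\zeta(\zeta-\zeta_0)$. By (4),
$$\psi=(\zeta-\zeta_0)\,q_2\,(F_1F_2-\pi G_1G_2),$$
where the terms $j=1$ of $F_1,F_2,G_1,G_2$ are replaced by their respective limits
$$\frac{s_1^2}{\zeta-\zeta_0},\qquad\frac{bc_1^2\zeta}{\zeta-\zeta_0},\qquad\frac{\kappa bm_1}{\zeta-\zeta_0},\qquad\frac{bm_1}{\zeta-\zeta_0}.$$
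For $\kappa>0$, evaluating at zero and using $m_1+m_2=m$ gives
$$\psi(0)=\pi\rho\,\big[\kappa b(\pi-m^2)-s_1^2-(1-\kappa)\,b\,m\,m_1\big].$$
By continuity, this also holds at $\kappa=0$.

Choose $s_1$ with $s_1^2>b\max_l\pi_l$. Since $\kappa<1$, we can then choose $c_1$ with
$$m_1=c_1s_1<-\frac{s_1^2}{(1-\kappa)bm}.$$
Now $\psi(0)>0$ for every missing mode. Finally, let $c_2\to\infty$, with $s_2=(m-m_1)/c_2$. Only the term $j=2$ of $F_2$ grows, and
$$\psi(\zeta)/c_2^2\to\zeta\,(\rho+b'\zeta)\,(\zeta+s_1^2-\zeta_0).$$
The limit has two negative roots and a positive leading coefficient. By (F1) and (F2), $\psi$ is a Hurwitz cubic for large $c_2$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 4

Use one group of size $n$. Every missing mode has $\rho=1$ and $\pi=t^2$. We choose the weights first and define $t_1=c^Ts$ afterwards.

Pick distinct numbers $\mu_1,\dots,\mu_{n-1}\in(\kappa,1/2)$. Define $\omega_j>0$ and $D_j$ by
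$$\omega_j^2=\mu_j(\mu_j-\kappa),\qquad D_j(\mu)=\mu^2-\kappa\mu-\omega_j^2=(\mu-\mu_j)(\mu+\mu_j-\kappa).$$
For real parameters $x_j,y_j,\vartheta$ independent of $t$, set
$$h_j=(bt\omega_j)^{-2},\qquad c_j=\sqrt t\,x_j,\qquad s_j=b\,t^{3/2}x_jy_j\qquad(j<n),$$
$$h_n=1,\qquad c_n=\sqrt t\,(1+b\vartheta t),\qquad s_n=\sqrt t .$$

Substitute $\zeta=bt^2\mu$, where $\mu$ is fixed and is not a root of any $D_j$. For $j<n$, we have $p_j=\mu/\omega_j^2+O(t^2)$ and $q_j=t^2D_j/\omega_j^2+O(t^4)$. Also $p_n=O(t^2)$ and $q_n=-t^2+O(t^4)$. Up to errors $O(t^2)$, and with sums over $j<n$,
$$F_1=1+bt\mu\Big(-1+\sum\frac{x_j^2y_j^2}{D_j}\Big),\qquad F_2=1+bt\mu\Big(-1+\sum\frac{x_j^2(\omega_j^2+\mu)}{D_j}\Big),$$
$$tG_1=-1+bt\Big(-\vartheta+\sum\frac{x_j^2y_j(\omega_j^2+\kappa\mu)}{D_j}\Big),\qquad tG_2=-1+bt\Big(-\vartheta+\sum\frac{x_j^2y_j(\omega_j^2+\mu)}{D_j}\Big).$$
Hence $(F_1F_2-\pi G_1G_2)/(bt)$ converges as $t\to0$ to
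$$f(\mu)=-2\mu-2\vartheta+\sum_{j<n}x_j^2\left[1+\frac{\mu\big((y_j+1)(y_j+\kappa)+\omega_j^2\big)+\omega_j^2(2y_j+1)}{D_j}\right].$$

Both choices $y_j=\mu_j-\kappa$ and $y_j=\mu_j-1$ satisfy
$$(y_j+1)(y_j+\kappa)+\omega_j^2=\mu_j(2y_j+1).$$
For either choice, the bracket simplifies to
$$1+\frac{\mu_j(2y_j+1)}{\mu-\mu_j}.$$
The factor $2y_j+1$ is positive for the first choice. It is negative for the second, because $\mu_j<1/2$. We can therefore prescribe each residue of $f$ through $x_j$ and $y_j$, and its constant term through $\vartheta$. Choose them so that
$$f(\mu)=-\frac{2(\mu+1)^n}{\prod_{j<n}(\mu-\mu_j)}.$$

By (4),
$$t^{-2n-1}\chi(bt^2\mu)\to2b\,(\mu+1)^n\prod_{j<n}\frac{\mu+\mu_j-\kappa}{\omega_j^2}.$$
The limit has $2n-1$ negative roots and is positive at zero. By (F1) and (F2), $\chi$ is Hurwitz for small $t$, so Lemma 1 gives a trap.

We have $t_1=c^Ts=t+O(t^2)$. The entries of $W_L$ and of $W_1=H^{1/2}V$ are $O(\sqrt t)$, and the other matrices have norm 1 for small $t$. ∎

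### A.6 Proof of Proposition 5

Use $F,\Gamma,\Lambda,\xi,\mathcal V$ from the proof of Lemma S1. To control the drift along the manifold of equilibria, define
$$\Phi(\theta)=\theta-\Gamma\Lambda^{-1}\xi .$$
Since $F=\Gamma\xi$ and $D\xi\,F=\Lambda\xi$, the first-order terms cancel, and $D\Phi\,F=O(\|\xi\|^2)$.

Choose $\varrho>0$ so that these estimates hold on the ball of radius $2\varrho$ around $\theta^*$. Let $T$ be the first exit time from the ball of radius $\varrho$. Single-sample updates are bounded there, so for small steps the stopped iterates stay in the larger ball. Write $\xi_k=\xi(\theta_k)$ and $\bar\eta=\sum_k\eta_k^2$. By Taylor's theorem, for a suitable constant $C_0$,
$$\mathcal Y_k=\mathcal V(\theta_{k\wedge T})+\sum_{j<k\wedge T}\eta_j\|\xi_j\|^2+C_0\sum_{j\ge k}\eta_j^2$$
is a nonnegative supermartingale. By the maximal inequality, $\sup_k\mathcal Y_k\to0$ in probability as $\theta_0\to\theta^*$ and $\bar\eta\to0$.

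Similarly, $\Phi(\theta_{k\wedge T})-\Phi(\theta_0)$ is the sum of a martingale with variance $O(\bar\eta)$ and a remainder of size $O(\mathcal Y_k+\bar\eta)$. Doob's inequality and the bound $\theta-\Phi(\theta)=O(\|\xi\|)$ show that $\sup_k\|\theta_{k\wedge T}-\theta^*\|\to0$ in probability. Hence $T=\infty$ with probability at least $1-\varepsilon$.

On this event, the almost sure convergence of $\mathcal Y_k$ implies that $\sum_k\eta_k\|\xi_k\|^2<\infty$ and that $\mathcal V(\theta_k)$ converges. Since $\sum_k\eta_k=\infty$, its limit is zero. Thus $W\to W(\theta^*)$. ∎

## B Proofs for Section 4: When DFC has no traps

We use two published results.

- For a smooth function and a smooth Riemannian metric, the initial points whose gradient flow converges to a strict saddle have measure zero [4].
- If the function and the metric are analytic, every bounded gradient trajectory converges [14].

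Put $E=(W^*-W)\Sigma$, which is nonzero exactly when the loss is positive.

*Proof of Proposition 6(a).* The flow is
$$\dot W_2=\big((1+\gamma)I+W_2W_2^T\big)^{-1}EW_1^T,\qquad\dot W_1=\big((1+\gamma)I+W_2^TW_2\big)^{-1}W_2^TE .$$
This is the gradient flow of $\mathcal L/2$ in an analytic metric. In particular, $W$ stays bounded.

Since $W_2^T\dot W_2=\dot W_1W_1^T$, the matrix $\Delta=W_2^TW_2-W_1W_1^T$ is constant. The identity
$$\|W_1W_1^T\|_F^2=\|W\|_F^2-\mathrm{tr}(\Delta W_1W_1^T)$$
then bounds $W_1$, and hence $W_2$. Every trajectory therefore converges.

At a critical point with $E\ne0$, the equation $EW_1^T=0$ forces $\mathrm{rank}\,W_1<d\le n$. Choose a unit vector $a\perp\mathrm{Col}(W_1)$, and vectors $w,v$ with $w^TEv>0$. Along the line $(W_1+\tau av^T,\;W_2+\tau wa^T)$, the loss changes by
$$\tau^2\big(\|W_2a\|^2\,v^T\Sigma v-2w^TEv\big)+O(\tau^3).$$
The coefficient is negative once $w$ is scaled up. Every critical point of positive loss is thus a strict saddle, and the claim follows. ∎

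*Proof of Proposition 6(b).* Fix $r_0=x$, and minimize
$$\tfrac12\sum_{i<L}\|r_i-W_ir_{i-1}\|^2+\tfrac b2\|y-W_Lr_{L-1}\|^2$$
over the hidden activities. The minimizer satisfies $r_i-W_ir_{i-1}=J_i^Tu$ and $b(y-W_Lr_{L-1})=u$. It therefore equals the controlled hidden activity at $\kappa=1$, and the minimum is $\tfrac12e^Tu$. By the envelope theorem, (1) is the gradient flow of $\mathcal H=\tfrac12\mathbb E[e^Tu]$. The Woodbury identity gives
$$\mathcal H=\tfrac b2\,\mathbb E\Big[\|e\|^2-(U^Te)^T(B^{-1}+U^TU)^{-1}U^Te\Big]. \tag{8}$$

At an equilibrium, (3) gives $\mathbb E[zr_{L-1}^T]=0$ and $\mathbb E[zr_{L-2}^T]=0$. Since $r_{L-1}=W_{L-1}r_{L-2}+bz$, we get $\mathbb E[zz^T]=0$. Hence $U^Te=0$ almost surely, and $EV^T=0$.

If $E\ne0$, then $\mathrm{rank}\,V<d\le n$. Choose a unit vector $a\perp\mathrm{Col}(V)$ and a vector $w$ with $\mathbb E[(w^Te)^2]>0$. Replacing $U$ by $U+\tau wa^T$ leaves $e$ and $B$ unchanged, and turns $U^Te$ into $\tau(w^Te)a$. By (8), $\mathcal H$ decreases at order $\tau^2$. Every equilibrium of positive loss is therefore a strict saddle of $\mathcal H$, and the claim follows. ∎
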